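# Complex Linear Networks for the Schur Decomposition: A Loss Function with a Polynomial Strict-Saddle Bound for Every Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a loss function whose local minima are exactly the partial Schur decompositions $MQ=QK$ of an arbitrary $n\times n$ matrix $M$, scaled so that $\|M\|_2\le 1/2$. The weights are complex: $Q$ has $p\le n$ orthonormal columns and $K$ is upper triangular. The loss is the squared residual divided by a quadratic built from the weights of the nested PCA loss. On a sublevel set containing every start with $K=0$, each point with residual $\varepsilon$ has gradient or negative curvature at least $\mathrm{poly}(\varepsilon/p)$. The bound does not depend on $n$, on eigenvalue gaps or on eigenvector conditioning, and it covers defective matrices. A perturbed gradient method therefore reaches residual $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. The plain and nested residuals satisfy no such bound. Applied to two generic whitened slices, the loss recovers the components of any third-order tensor satisfying Jennrich's condition. It does not rank the eigenvalues or select the largest ones.

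## 1 Introduction

A linear autoencoder trained with the right loss computes the eigenvectors of a symmetric matrix. Oftadeh et al. (2020) proved this for the sum of the reconstruction errors of the first $1,2,\dots,p$ hidden units. That sum weights the units by $T_p=\mathrm{diag}(p,p-1,\dots,1)$, and all its local minima give the ordered principal directions. Because the guarantee concerns the loss surface, it is not tied to one optimizer. Their paper closes with two problems: handling close eigenvalues, and extending the loss to tensor decomposition.

The two problems meet in the nonsymmetric eigenproblem. The classical way to decompose a tensor with non-orthogonal components is to diagonalize a nonsymmetric matrix (Leurgans et al., 1993). Such a matrix has no Rayleigh principle, and when its eigenvalues are close its eigenvectors can be exponentially ill-conditioned or missing. We ask whether one loss can nevertheless make local search efficient for every matrix.

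Earlier analyses of ordered representations concern symmetric problems (Rippel et al., 2014; Bao et al., 2020; Gao et al., 2021; Talukder et al., 2026). For general matrices, reducing the triangular residual by unitary transformations is an old idea (Chu, 1991). Jacobi-type versions have local convergence theorems (Mehl, 2008) and known limitations (Wang, 1975). For one vector, the residual has no spurious minima because the resolvent norm obeys a maximum principle (Trefethen & Embree, 2005), and that fact is our starting point. Landscape results for tensors use orthogonal components (Ge et al., 2015), symmetric moments of two orders (Ge et al., 2018), or random or incoherent components (Kileel et al., 2021).

A separate line of work perturbs a matrix until its eigenvalues are separated and well conditioned, either randomly (Davies, 2007; Banks et al., 2021, 2023) or deterministically (Colbrook, 2026). Those results lead to specific algorithms. We know of no earlier loss with a polynomial strict-saddle inequality for all matrices.

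Our loss makes this regularization a consequence of second-order optimality. It rewards the diagonal $\lambda$ of $K$ through $\|\lambda\|^2+2\,\mathrm{Re}\,\mathrm{Tr}(T_pK)$. The first term creates negative curvature wherever an eigenvalue is very sensitive. The second is the nested PCA objective, a weighted trace in the sense of Brockett (1991). Its weights are distinct and nonzero, so it creates negative curvature wherever two eigenvalues nearly collide. If neither happens, the residual can be moved toward zero at polynomial cost.

The result concerns the loss surface, so it applies to any descent method that finds approximate second-order critical points. Our exponents are large, and we do not claim to compete with dedicated eigensolvers in speed.

## 2 The Loss Function and a Summary of the Results

Let $M\in\mathbb C^{n\times n}$ and $1\le p\le n$. The parameters are $x=(Q,K)$, where $Q\in\mathbb C^{n\times p}$ satisfies $Q^*Q=I$ and $K\in\mathbb C^{p\times p}$ is upper triangular. Thus the image of the $i$th column of $Q$ is reconstructed from the first $i$ columns. Put

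$$R=MQ-QK,\qquad \lambda_i=K_{ii},\qquad s_i=\lambda_i+(p-i+1),\qquad \Psi=1+\|s\|^2 .$$

The loss, and its penalized form with parameter $\gamma>0$, are

$$L(Q,K)=\frac{\|R\|_F^2}{\Psi},\qquad\qquad L_\gamma(Q,K)=\|R\|_F^2-\gamma\Psi. \tag{1}$$

Each costs $O(p)$ operations more to evaluate than the squared residual.

**Assumption 1.** *$\|M\|_2\le 1/2$.*

This is only a choice of scale. Real matrices are allowed, but the weights remain complex.

> **Claim.** Under Assumption 1, the local minima of $L$ are exactly the pairs with $MQ=QK$. Every other critical point has a direction of negative curvature. On the set $\{L\le 1/4\}$, which contains every point $(Q,0)$,
> $$\max\big\{\|\nabla L\|,\,-\lambda_{\min}(\nabla^2L)\big\}\ \ge\ \frac{\|MQ-QK\|_F^{14}}{C_1\,p^{42}},$$
> where $C_1$ is an absolute constant.

If the $\lambda_i$ are distinct, back substitution gives the unit upper triangular eigenvector matrix $V$ of $K$. At a minimum, the columns of $QV$ are then exact eigenvectors of $M$.

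## 3 Notation

Unmarked norms are Euclidean or Frobenius. We write $\langle A,B\rangle=\mathrm{Tr}(A^*B)$ and $[A,B]=AB-BA$, and $e_i$ is a standard basis vector. The letters $C,C_0,C_1,C_2$ denote absolute constants. Gradients and Hessians are Riemannian, for the metric induced by the Frobenius norm. Define

$$\mathfrak d f(x)=\max\big\{\|\nabla f(x)\|,\,-\lambda_{\min}(\nabla^2f(x))\big\},\qquad \beta=1+\|K\|+\|T_p\| .$$

The function $\mathfrak d f$ is continuous and vanishes exactly at second-order critical points. We use the bounds $\beta\ge2$, $1+\|s\|\le\beta$ and $p^3\le3\beta^2$.

When the $\lambda_a$ are distinct, $P_a=u_av_a^*$ is the spectral projector of $K$ for $\lambda_a$. The right eigenvector $u_a$ is supported on $\{1,\dots,a\}$, the left eigenvector $v_a$ is supported on $\{a,\dots,p\}$, and both have $a$th entry 1. Hence

$$(P_a)_{lm}=0\ \text{ unless }\ l\le a\le m,\qquad (P_a)_{aa}=1. \tag{2}$$

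The *condition number* of a simple eigenvalue is the norm of its spectral projector.

## 4 Main Theorems

We first extract two inequalities from approximate criticality. We then describe how a perturbation of $K$ is realized by moving the parameters. These tools give the structure of the approximate critical points of $L_\gamma$, from which the result for $L$ follows.

A *test direction* at $(Q,K)$ consists of $Z\in\mathbb C^{n\times p}$ with $Q^*Z=0$ and three $p\times p$ matrices: $X$ strictly lower triangular, $B$ upper triangular and $N$ strictly upper triangular. Components that we do not mention are zero. Set

$$H=[X,K]+B,\qquad h=\mathrm{diag}(B),\qquad F=MZ-ZK-QH,$$

and $\nu=\|Z\|+\|X\|+\|B\|+\|N\|$. When $N=0$, one can read $F$ as the velocity of the residual, $h$ as the velocity of the eigenvalues, and $\nu$ as the cost of the move.

**Proposition 1.** *There is an absolute constant $C_2$ such that, with $\tau=C_2\beta^2\,\mathfrak dL_\gamma(x)$, every test direction at $x$ satisfies*

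$$\big|\langle R,F\rangle-\gamma\langle s,h\rangle\big|\le\tau\nu, \tag{3}$$

$$\gamma\|h\|^2+\|RZ^*\|^2+2\,\mathrm{Re}\langle R,\,ZN+Q[X,N]\rangle\ \le\ \|F\|^2+\|N\|^2+\tau\nu^2 . \tag{4}$$

*See Appendix B.*

**Proposition 2.** *Suppose the $\lambda_a$ are distinct and $H\in\mathbb C^{p\times p}$. Let $X$ be the strictly lower triangular part of*

$$\sum_{a>b}\frac{P_aHP_b}{\lambda_b-\lambda_a}. \tag{5}$$

*Then $B=H-[X,K]$ is upper triangular, with diagonal $h_a=\mathrm{Tr}(P_aH)$.*

*See Appendix A.1.* We call $(X,B)$ the *lift* of $H$. It is linear in $H$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold, let $0<\gamma\le1$, and suppose*

$$\mathfrak dL_\gamma(Q,K)<\frac{\gamma^7}{C_0\,\beta^{12}}. \tag{6}$$

*Put $\widetilde M=M-RQ^*$, so that $\widetilde MQ=QK$ and $\|\widetilde M-M\|=\|R\|$. Then:*

1. *Each $\lambda_a$ is a simple eigenvalue of $\widetilde M$, at distance at least $\gamma/8$ from its other eigenvalues.*
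2. *Its condition number as an eigenvalue of $\widetilde M$ is at most $\sqrt{2/\gamma}$.*
3. *$\|R\|^2<\gamma\Psi$.*

*See Appendix A.2.*

*Remark 1.* The three terms on the left of (4) have separate jobs. The first bounds the sensitivity of the eigenvalues. The second separates them from the $n-p$ eigenvalues that the network does not represent, using $(T_p)_{ii}>\|M\|_2$. The third separates them from one another, using $(T_p)_{ii}\ne(T_p)_{jj}$.

The difficulty is that the argument looks circular. Inequality (4) is useful only when $\nu$ is polynomially bounded, while (5) bounds $\nu$ through the very gaps and projectors we want to control. Triangularity resolves this. The perturbation $H=e_je_i^*$ measures the entries $(P_a)_{ij}$, but its lift involves only projector entries strictly closer to the diagonal. We can therefore induct on $j-i$, and (4) restores the same bound at each step, so no factor accumulates.

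**Theorem 2.** *Let Assumption 1 hold.*

1. *The local minima of $L$ are exactly the pairs with $MQ=QK$, and they are global minima.*
2. *At every other critical point, $\nabla^2L$ has a negative eigenvalue.*
3. *Wherever $L\le1$, we have $\mathfrak dL\ge L^7/(3C_0\beta^{14})$. Wherever $L\le1/4$, we have $\mathfrak dL\ge\|R\|^{14}/(C_1p^{42})$.*

*See Appendix A.3.*

**Corollary 1.** *Let Assumption 1 hold and let $\varepsilon,\delta\in(0,1)$. Run the perturbed gradient method of Appendix A.4 in exact arithmetic from any point $(Q,0)$, either on $L$ or on $L_\gamma$ with $\gamma=\varepsilon^2/(36p^3)$. It stops after $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ evaluations of the loss and its gradient. With probability at least $1-\delta$, its output has $\|R\|\le\varepsilon$.*

*For $L_\gamma$, on the same event, the columns of $QV$ are eigenvectors of a matrix within $\varepsilon$ of $M$. Their eigenvalues are separated by at least $\varepsilon^2/(288p^3)$ and have condition numbers at most $9p^{3/2}/\varepsilon$.*

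*See Appendix A.4.* With $p=n$, this approximately diagonalizes every matrix, including a Jordan block.

*Remark 2.* Any $p$ eigenvalues, in any order, occur at a minimum of $L$. Some ambiguity of this kind is unavoidable. Let $f(M,q)$ be continuous in a $2\times2$ matrix $M$ and a unit vector $q$. Suppose its local minimizers in $q$ are eigenvectors whenever $M$ has distinct eigenvalues.

The loop $M_t=\frac14\begin{pmatrix}0&1\\ e^{it}&0\end{pmatrix}$, $0\le t\le2\pi$, exchanges the two eigenlines. If only one eigenline contained global minimizers for each $t$, it would depend continuously on $M_t$, which is impossible. So both contain global minimizers for some $t$. For all nearby matrices, local minimizers persist near both lines, and by assumption they are eigenvectors. Thus $f$ fails to single out an eigenvalue on an open set of matrices.

## 5 A Lower Bound and an Application

### 5.1 The residual alone has exponentially flat regions

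The direct analogue of the nested PCA loss would sum the squared residuals of the first $1,2,\dots,p$ columns. For $p=n$, consider more generally

$$\widetilde L_w(Q,K)=\sum_{j=1}^n w_j\|Re_j\|^2,\qquad 0<\omega\le w_j\le1 .$$

The plain residual has $\omega=1$. The nested sum, divided by $n$, has $\omega=1/n$.

**Proposition 3.** *For every $n\ge3$ and all such weights, there are a matrix satisfying Assumption 1 and a point with $\|K\|_2\le 1$ at which*

$$\|R\|=\frac{\omega}{160\,n}\qquad\text{and}\qquad \mathfrak d\widetilde L_w\le C\,2^{-n}.$$

*See Appendix A.5.* Hence neither the plain nor the nested residual satisfies a polynomial inequality like the one in Theorem 2.

### 5.2 Tensor decomposition

Let $\mathcal X=\sum_{i=1}^p a_i\otimes b_i\otimes c_i$ with $p\ge2$. *Jennrich's condition* asks that the $a_i$ be linearly independent, that the $b_i$ be linearly independent, and that the $c_i$ be nonzero and pairwise non-parallel. Write $A=[a_1,\dots,a_p]$.

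Contract the third mode with two vectors to obtain slices $Y_0,Y_1$. Let $W=\Lambda^{-1/2}U^*$, where $U$ and $\Lambda$ hold the top $p$ eigenpairs of $Y_0Y_0^*$. This whitening step is an ordinary PCA. Let $M$ be the $p\times p$ matrix $WY_1(WY_0)^*$, rescaled to Frobenius norm $1/2$, and use the loss $L$ at full width $p$.

**Corollary 2.** *Under Jennrich's condition, the following hold for almost every pair of contraction vectors.*

1. *Every second-order critical point of $L$ is a global minimum. There, the columns of $W^+QV$ are the $a_i$ up to order and scale. Applying $V^{-1}Q^*W$ to the first mode of $\mathcal X$ gives the matching matrices $b_i\otimes c_i$, with the inverse scales.*
2. *Let $\Delta$ be the least eigenvalue gap of $M$, and let $\mathrm{cond}$ denote the spectral condition number. At any point with $\|R\|\le\varepsilon\le\Delta/(4\,\mathrm{cond}(WA))$, the columns of $W^+QV$ can be matched to the $a_i$ so that each angle has sine at most $2\,\mathrm{cond}(W)\,\mathrm{cond}(WA)\,\varepsilon/\Delta$.*

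*See Appendix A.6.* The reduction to two slices is classical (Leurgans et al., 1993). What is new is the landscape, which needs no symmetry, orthogonality, incoherence or randomness of the components. Conditioning enters only when the residual is converted into an error in the components.

## 6 Conclusion

The weights that order principal components have a second use: combined with a quadratic reward, they keep eigenvalues separated and well conditioned wherever local search can stall. This gives a loss over complex weights with a polynomial strict-saddle inequality for every rescaled matrix and every width. It also gives a loss without spurious minima for tensors satisfying Jennrich's condition. We leave open the sharp exponents, a version for the real Schur form with real weights, and a tensor loss that uses all slices at once.

# Appendix

## A Proofs

### A.1 Proof of Proposition 2

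Call the matrix in (5) $\Xi$. Since $KP_a=P_aK=\lambda_aP_a$, we have $[\Xi,K]=\sum_{a>b}P_aHP_b$. Therefore

$$H-[\Xi,K]=\sum_{a<b}P_aHP_b+\sum_a\mathrm{Tr}(P_aH)\,P_a .$$

By (2), the first sum is strictly upper triangular. The second is upper triangular with diagonal entries $\mathrm{Tr}(P_aH)$. Finally, $\Xi-X$ is upper triangular, so replacing $\Xi$ by $X$ adds only the strictly upper triangular matrix $[\Xi-X,K]$. ∎

### A.2 Proof of Theorem 1

Set

$$g=\frac\gamma8,\qquad \kappa=\sqrt{\frac2\gamma},\qquad \nu_1=\frac{2\beta p^3\kappa^2}{g},\qquad \nu_2=\frac{2p\kappa\,\nu_1}{g},\qquad \theta=\tau\nu_2^2 .$$

We have $\nu_2^2\le C\beta^2p^8\gamma^{-7}$ and $p^8\le27\beta^6$. So for $C_0$ large enough, (6) gives

$$\theta\le\frac1{2\beta^2},\qquad \tau\nu_1^2\le\Big(\frac\gamma{16}\Big)^2,\qquad \tau\nu_1\le\frac\gamma{16}. \tag{7}$$

The last two bounds follow from the first, because $\nu_2\ge16\nu_1/\gamma$ and $\nu_1\ge1$.

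We may assume that the $\lambda_a$ are distinct. Indeed, (6) is an open condition, and Step 1 shows that any point satisfying it with distinct $\lambda_a$ has all gaps at least $g$. A point with a repeated diagonal entry would have neighbours contradicting this.

**Step 1: gaps and projector entries.** We prove by induction on $j-i\ge0$ that

$$|\lambda_i-\lambda_j|\ge g\ \text{ if } i<j,\qquad\qquad \sum_a|(P_a)_{ij}|^2\le\kappa^2 . \tag{8}$$

For $i=j$ the sum equals 1. Let $i<j$, and let $(X,B)$ be the lift of $H=e_je_i^*$. Then $h_a=(P_a)_{ij}$, and for $l>m$,

$$X_{lm}=\sum_{a>b}\frac{(P_a)_{lj}\,(P_b)_{im}}{\lambda_b-\lambda_a}.$$

By (2), a nonzero term has

$$i\le b\le m<l\le a\le j. \tag{9}$$

So $X$ is supported on rows and columns $i,\dots,j$, and $X_{ji}=1/(\lambda_i-\lambda_j)$. Also $j-l<j-i$ and $m-i<j-i$, so the induction hypothesis covers both factors in the numerator. It covers every denominator except $\lambda_i-\lambda_j$.

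Let $g'=\min\{g,|\lambda_i-\lambda_j|\}$. Cauchy–Schwarz gives $|X_{lm}|\le p\kappa^2/g'$. Since $\|B\|\le1+2\|K\|\|X\|$,

$$\|X\|\le\frac{p^2\kappa^2}{g'},\qquad \|X\|+\|B\|\le\frac{2\beta p^2\kappa^2}{g'} . \tag{10}$$

Suppose that $|\lambda_i-\lambda_j|<g$. Multiply $H$, $X$ and $B$ by $\lambda_i-\lambda_j$. After this scaling,

$$\|F\|=\|H\|<g,\qquad X_{ji}=1,\qquad \|X\|\le p^2\kappa^2,\qquad \|X\|+\|B\|\le2\beta p^2\kappa^2 .$$

Because of the support of $X$, the matrix $B'=[X,e_ie_j^*]$ is upper triangular, with diagonal $e_j-e_i$. Its norm is at most $\nu_1$. Apply (3) to the test direction whose only component is $B'$. Since $|s_i-s_j|\ge(j-i)-g\ge7/8$, the number $\zeta=\langle R,QB'\rangle$ satisfies

$$|\zeta|\ge\frac78\gamma-\frac\gamma{16}\ge\frac\gamma2 .$$

Now apply (4) to the scaled $X$ and $B$ together with $N=\alpha\,e_ie_j^*$, where $|\alpha|=\gamma/2$ and $\alpha\zeta>0$. This direction has $\nu\le\nu_1$, so

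$$\frac{\gamma^2}{2}\le2\alpha\zeta\le\frac{\gamma^2}{64}+\frac{\gamma^2}{4}+\frac{\gamma^2}{256},$$

which is false. Hence $|\lambda_i-\lambda_j|\ge g$.

Return to the unscaled lift. By (10) with $g'=g$, it has $\nu\le\nu_1/p$, and $\|F\|=1$. Inequality (4) gives $\gamma\|h\|^2\le2$. This is the second bound in (8), and the induction is complete.

**Step 2: arbitrary perturbations of $K$.** For $j\le i$, condition (9) cannot hold, so the lift of $e_je_i^*$ has $X=0$ and $\|B\|=1$. Thus every matrix unit has a lift of cost at most $\nu_1/p$. By linearity and $\sum_{i,j}|H_{ji}|\le p\|H\|$, the lift of any $H$ satisfies

$$\|X\|+\|B\|\le\nu_1\|H\|. \tag{11}$$

Inequality (4) now gives $\|h\|\le\kappa\|H\|$. Taking $H=P_a^*$ shows that $\|P_a\|\le\kappa$.

**Step 3: separation from the remaining spectrum.** This step is empty if $p=n$. Let $D$ be the compression of $M$ to the orthogonal complement of the columns of $Q$. We claim that

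$$\sigma_{\min}(D-\lambda_aI)\ge g\qquad\text{for every }a. \tag{12}$$

Otherwise there is a unit vector $\xi$ with $Q^*\xi=0$ and $\|(D-\lambda_aI)\xi\|<g$. Then $|\lambda_a|\le\frac12+\frac18$, so $|s_a|\ge\frac38$. Let $y=v_a/\|v_a\|$, which satisfies $y^*K=\lambda_ay^*$.

Take $Z=\xi y^*$ together with the lift of $H=Q^*MZ$. This direction has $F=(D-\lambda_aI)\xi y^*$ and $\nu\le1+\nu_1/2\le\nu_1$. By (4) and (7),

$$\|Ry\|=\|RZ^*\|\le g+\frac\gamma{16}=\frac{3\gamma}{16}.$$

Next take $Z=0$ and the lift of $H=yy^*$. Here $F=-Qyy^*$ and $h_b=y^*P_by$, so $h=e_a$. By (3),

$$\|Ry\|\ge|\langle R,F\rangle|\ge\gamma|s_a|-\frac\gamma{16}\ge\frac{5\gamma}{16}.$$

The two bounds contradict each other, which proves (12).

In an orthonormal basis extending $Q$, the matrix $\widetilde M$ is block upper triangular with diagonal blocks $K$ and $D$. So (8) and (12) prove the first assertion.

**Step 4: arbitrary perturbations of $R$.** Given $F\in\mathbb C^{n\times p}$, we solve the usual Sylvester equation (Stewart, 1973) by setting

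$$Z=\sum_a(D-\lambda_aI)^{-1}(I-QQ^*)FP_a,\qquad H=Q^*MZ-Q^*F,$$

with $Z=0$ if $p=n$. Then $MZ-ZK-QH=F$. Both $\|Z\|$ and $\|H\|$ are at most $p\kappa\|F\|/g$. Lifting $H$ and using (11) gives a test direction with $\nu\le\nu_2\|F\|$. By (4),

$$\gamma\|h\|^2\le(1+\theta)\|F\|^2. \tag{13}$$

Let $\tilde v$ be the left eigenvector of $\widetilde M$ for $\lambda_a$, normalized by $\tilde v^*Qu_a=1$. Then $\tilde v^*Q=v_a^*$. Since $\widetilde MZ=MZ$,

$$\tilde v^*Fu_a=-v_a^*Hu_a=-h_a .$$

By (13), $|\tilde v^*Fu_a|\le\kappa\|F\|$ for every $F$. Hence $\|\tilde v\|\,\|Qu_a\|\le\kappa$, which is the second assertion.

**Step 5: the residual.** The third assertion is clear if $R=0$. Otherwise, apply Step 4 with $F=R$. From (3) and (13),

$$\|R\|^2\le\gamma\|s\|\|h\|+\tau\nu_2\|R\|\le\Big(\sqrt{\gamma(1+\theta)}\,\|s\|+\frac{\theta}{\nu_2}\Big)\|R\|.$$

Since $1/\nu_2\le\sqrt\gamma$ and $1+\|s\|\le\beta$, the first bound in (7) yields

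$$\frac{\|R\|}{\sqrt\gamma}\le\|s\|+\theta(1+\|s\|)\le\|s\|+\frac1{2\beta}.$$

The square of the right side is at most $\|s\|^2+1-\frac1\beta+\frac1{4\beta^2}$, which is less than $\Psi$. ∎

### A.3 Proof of Theorem 2

We pass from the ratio to a difference, as in fractional programming (Dinkelbach, 1967). Fix $x$ with $\gamma:=L(x)>0$. The identity $L_\gamma=\Psi\,(L-\gamma)$ gives, at $x$,

$$L_\gamma=0,\qquad \nabla L_\gamma=\Psi\nabla L,\qquad \nabla^2L_\gamma=\Psi\nabla^2L+\nabla\Psi\otimes\nabla L+\nabla L\otimes\nabla\Psi .$$

Since $\Psi\le\beta^2$ and $\|\nabla\Psi\|\le2\beta$, we have $\mathfrak dL_\gamma(x)\le3\beta^2\,\mathfrak dL(x)$.

Suppose $\gamma\le1$. If (6) held, Theorem 1 would give $L_\gamma(x)<0$. So (6) fails, and $\mathfrak dL(x)\ge\gamma^7/(3C_0\beta^{14})$.

Suppose instead that $\gamma>1$ and that $x$ is critical. Then $\nabla^2L_\gamma=\Psi\nabla^2L$ at $x$. The second derivative of $L_\gamma$ along $K+te_1e_1^*$ is $2(1-\gamma)<0$.

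Thus every critical point with $R\ne0$ has a direction of negative curvature. Points with $R=0$ exist by Schur's theorem and minimize $L\ge0$. This proves the first two assertions and the first inequality.

For the last inequality, we show that

$$4\|R\|^2\le\Psi+p\quad\Longrightarrow\quad\beta\le6p^{3/2}. \tag{14}$$

The hypothesis gives $\|K\|-\frac12\sqrt p\le\|R\|\le\frac12\big(1+\|K\|+p^{3/2}+\sqrt p\big)$. Hence $\|K\|\le4p^{3/2}$, and (14) follows. The hypothesis holds whenever $L\le1/4$. Combining (14) with $L\ge\|R\|^2/\beta^2$ completes the proof. ∎

### A.4 Proof of Corollary 1

The method and its analysis are a simple form of those of Jin et al. (2017) and Criscitiello & Boumal (2019). We include them for completeness.

Let $f$ be $L$ or $L_\gamma$. At the start, $L(Q,0)\le1/4$ and $L_\gamma(Q,0)\le p/4$. The current value of $f$ will never increase, so (14) gives $\beta\le6p^{3/2}$ throughout. By Theorems 1 and 2, the conclusions hold at any such point with $\mathfrak df<\eta$, for an explicit $\eta\ge(\varepsilon/p)^{C}/C$. For $L_\gamma$ this uses $\gamma\Psi\le\gamma\beta^2\le\varepsilon^2$.

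At the current point, define on the tangent space

$$\hat f(E,B)=f\big((Q+E)(I+E^*E)^{-1/2},\,K+B\big).$$

This polar retraction has normal acceleration at zero. So the gradient and Hessian of $\hat f$ at zero are those of $f$. Choose $\ell=\mathrm{poly}(p)$ such that $\ell/4$ bounds $|\hat f|$ and its first three derivatives on the ball of radius $1/2$. Let $d=2np+p$ be the real dimension of the tangent space. Choose an integer $k=\mathrm{poly}(n/\varepsilon)$ with $(1+\eta/\ell)^k>1024\,dk^2$, and put

$$\rho=\frac1{8k\sqrt d},\qquad \sigma=\frac{\rho^2}{16k},\qquad \Gamma=\min\Big\{\frac{\eta^2}{2\ell},\ \ell\sigma\Big\}.$$

*One round.* Draw $\xi$ uniformly from the sphere of radius $\sigma$. Run gradient descent on $\hat f$ with step $1/\ell$, once from $0$ and once from $\xi$. Stop each run after $k$ steps, or as soon as it leaves the ball of radius $\rho$. If some iterate improves on $\hat f(0)$ by at least $\Gamma$, move there and call the round a success. Otherwise stay.

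We claim that a round succeeds with probability at least $1/2$ whenever $\mathfrak df\ge\eta$. If $\|\nabla f\|\ge\eta$, the first step from $0$ gains $\eta^2/(2\ell)$. If a run leaves the ball, it travels at least $\rho/2$ in at most $k$ steps, and so gains at least $\ell\rho^2/(8k)=2\ell\sigma$. It starts at most $\ell\sigma$ above $\hat f(0)$, so the round succeeds.

It remains to treat $\lambda_{\min}(\nabla^2f)\le-\eta$. Put $J=I-\nabla^2\hat f(0)/\ell$ and $\mu=\|J\|_2\ge1+\eta/\ell$. With probability at least $1/2$, the component of $\xi$ along a fixed top eigenvector of $J$ has size at least $\sigma/(2\sqrt d)$. Suppose this happens and both runs stay in the ball. At each step their difference is multiplied by a matrix within $\rho$ of $J$. Hence

$$2\rho\ \ge\ \frac{\mu^k\sigma}{2\sqrt d}-\big((\mu+\rho)^k-\mu^k\big)\sigma\ \ge\ \mu^k\sigma\Big(\frac1{2\sqrt d}-2k\rho\Big)=\frac{\mu^k\sigma}{4\sqrt d}.$$

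This says $\mu^k\le1024\,dk^2$, contrary to the choice of $k$. The claim follows.

There are at most $\ell/\Gamma$ successes. Stop after $\lceil\log_2((1+\ell/\Gamma)/\delta)\rceil$ consecutive failures. By a union bound over the points visited, the output has $\mathfrak df<\eta$ with probability at least $1-\delta$. ∎

### A.5 Proof of Proposition 3

Let $J$ now be the upper shift matrix, so $Je_{j+1}=e_j$. Let $r$ have $r_1=0$ and $r_j$ proportional to $2^j$ for $j\ge2$, with $\|r\|=\omega/(40n)$. Take

$$K=J+\tfrac12e_1e_1^*,\qquad M=K+re_1^*,\qquad Q=I .$$

Then $R=re_1^*$, and $r^*(K-\frac12I)=-\frac12r_2e_2^*$ has norm $O(2^{-n})$.

Consider a unit-speed geodesic $(e^{t\Omega},K+tB)$ with $\Omega$ skew-Hermitian. Write $z=\Omega e_1=i\alpha e_1+y$, with $\alpha$ real and $y\perp e_1$, and put $H=[K,\Omega]-B$. Then $\dot R=H-rz^*$ and

$$r^*He_1=r^*(K-\tfrac12I)z=O(2^{-n}).$$

The first derivative of the loss is therefore $2w_1\mathrm{Re}\,(r^*He_1+i\alpha\|r\|^2)=O(2^{-n})$.

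The first column of $R(t)$ is $\big(M-(\frac12+tB_{11})I\big)e^{t\Omega}e_1$. Twice the real inner product of its $t^2$ coefficient with $r$ is

$$-\|r\|^2(\alpha^2+\|y\|^2)-2\,\mathrm{Re}(B_{11}r^*y)+O(2^{-n}).$$

Moreover $\|\dot Re_1\|^2=\|He_1\|^2+\alpha^2\|r\|^2+O(2^{-n})$. For $j\ge2$, we have $\|\dot Re_j\|^2\ge\frac12\|He_j\|^2-\|r\|^2|y_j|^2$. The terms in $\alpha^2$ cancel, so the $t^2$ coefficient of the loss is at least

$$\frac\omega2\|H\|^2-2\|r\|^2\|y\|^2-2\|r\|\,|B_{11}|\,\|y\|-O(2^{-n}). \tag{15}$$

For $1\le k<n$,

$$\mathrm{Tr}(J^kH)=\mathrm{Tr}([J^k,K]\Omega)=-\tfrac12y_{k+1}.$$

The matrices $J^k$ are mutually orthogonal and have norm at most $\sqrt n$. Hence $\|y\|\le2\sqrt n\,\|H\|$. Also $H_{11}=y_2-B_{11}$, so $|B_{11}|\le3\sqrt n\,\|H\|$. Thus (15) is at least

$$\Big(\frac\omega2-20n\|r\|\Big)\|H\|^2-O(2^{-n})=-O(2^{-n}).$$

Dividing $M$ and $K$ by 4 enforces Assumption 1 and gives the stated residual. ∎

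### A.6 Proof of Corollary 2

Write $Y_j=AD_j[b_1,\dots,b_p]^{\mathsf T}$, where the diagonal matrix $D_j$ holds the contractions of the $c_i$. For almost every pair of contraction vectors, $D_0$ is invertible and $D_1D_0^{-1}$ has distinct entries. In that case $WA$ is invertible, $W^+WA=A$, and $WY_0$ has orthonormal rows. Therefore

$$WY_1(WY_0)^*=(WA)\,D_1D_0^{-1}\,(WA)^{-1}.$$

So $M$ has distinct eigenvalues $\mu_i$, with eigenvectors $Wa_i$. By Theorem 2, a second-order critical point has $M=QKQ^*$. Hence $QV$ equals $WA$ up to the order and scale of its columns. This proves the first assertion.

For the second, put $\chi=\mathrm{cond}(WA)$ and note that $\|M-QKQ^*\|=\|R\|\le\varepsilon$. By the Bauer–Fike theorem, every matrix on the segment from $M$ to $QKQ^*$ has its eigenvalues within $\chi\varepsilon\le\Delta/4$ of the $\mu_i$. These discs are disjoint, so by continuity each contains exactly one eigenvalue of $K$.

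Let $u=WAy$ be a unit eigenvector of $QKQ^*$ for the eigenvalue $\lambda$ near $\mu_i$. From $\|(M-\lambda I)u\|\le\varepsilon$, the coordinates of $y$ other than the $i$th have total norm at most $2\varepsilon\|(WA)^{-1}\|_2/\Delta$. So $u$ lies within $2\chi\varepsilon/\Delta$ of the line through $Wa_i$. Applying $W^+$ multiplies the sine of the angle by at most $\mathrm{cond}(W)$. ∎

## B Derivatives of the Loss Function

This appendix proves Proposition 1. We evaluate $L_\gamma$ on a surface parametrized by $z\in\mathbb C$ and average its second derivatives in the real and imaginary directions. This is the standard Levi form computation of complex analysis, and it removes the $z^2$ and $\bar z^2$ terms.

### B.1 The test surface

Given a test direction, take the thin QR factorization

$$A(z):=(Q+zZ)e^{zX}=Q(z)G(z),$$

where $G(z)$ is upper triangular with positive diagonal. Put

$$K(z)=G(z)\,(K+zB+\bar zN)\,G(z)^{-1}.$$

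Then $x(z)=(Q(z),K(z))$ is a smooth family of parameters with $x(0)=x$. The diagonal of $K(z)$ is $\lambda+zh$, so

$$\Psi(z)=1+\|s+zh\|^2 .$$

Define $K_1(z)=e^{zX}(K+zB+\bar zN)e^{-zX}$ and $E(z)=M(Q+zZ)-(Q+zZ)K_1(z)$. The residual at $x(z)$ is $E(z)e^{zX}G(z)^{-1}$. Since

$$G^*G=A^*A=e^{\bar zX^*}(I+|z|^2Z^*Z)e^{zX},$$

we obtain

$$\|R(z)\|^2=\mathrm{Tr}\big(E(z)\,(I+|z|^2Z^*Z)^{-1}E(z)^*\big).$$

For some matrix $E_2$,

$$E(z)=R+zF-\bar z\,QN-|z|^2\big(ZN+Q[X,N]\big)+z^2E_2+O(|z|^3).$$

Let $\phi(z)=L_\gamma(x(z))$. Reading off the coefficient of $|z|^2$ gives

$$\partial\bar\partial\phi(0)=\|F\|^2+\|N\|^2-2\,\mathrm{Re}\langle R,ZN+Q[X,N]\rangle-\|RZ^*\|^2-\gamma\|h\|^2 . \tag{16}$$

When $N=0$, the coefficient of $z$ is

$$\partial\phi(0)=\langle R,F\rangle-\gamma\langle s,h\rangle . \tag{17}$$

### B.2 Comparison with the gradient and Hessian

Restrict $z$ to the real or the imaginary axis, and let dots denote derivatives at zero. Then $G(0)=I$, $\|\dot A\|\le\nu$ and $\|\ddot A\|\le\nu^2$. Differentiating $G^*G=A^*A$ gives

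$$\dot G+\dot G^*=\dot A^*Q+Q^*\dot A,$$

$$\ddot G+\ddot G^*=\ddot A^*Q+Q^*\ddot A+2\dot A^*\dot A-2\dot G^*\dot G .$$

An upper triangular matrix $Y$ with real diagonal satisfies $\|Y\|\le\|Y+Y^*\|$. Hence $\|\dot G\|\le2\nu$ and $\|\ddot G\|\le12\nu^2$. The product rule, applied to $Q(z)=AG^{-1}$ and to $K(z)$, now gives

$$\|\dot x\|\le C\beta\nu,\qquad \|\ddot x\|\le C\beta\nu^2 .$$

Write $\eta=\mathfrak dL_\gamma(x)$. Along either axis,

$$|\dot\phi|\le\eta\|\dot x\|\le C\eta\beta\nu,$$

$$\ddot\phi=\nabla^2L_\gamma[\dot x,\dot x]+\mathrm{Re}\langle\nabla L_\gamma,\ddot x\rangle\ge-\eta\big(\|\dot x\|^2+\|\ddot x\|\big).$$

The quantity $4\,\partial\bar\partial\phi$ is the sum of the two second derivatives, and $2|\partial\phi|$ is at most the sum of the absolute values of the two first derivatives. So for a large enough absolute constant $C_2$,

$$|\partial\phi(0)|\le\tau\nu,\qquad \partial\bar\partial\phi(0)\ge-\tau\nu^2 .$$

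With (16), this proves (4). With (17), it proves (3) for $N=0$, and hence for every $N$, because the left side of (3) does not involve $N$. ∎
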